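# An Ohm's law for the convergence of the alternating direction method of multipliers on networks of strongly and weakly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When one strongly convex function compensates one weakly convex function, the alternating direction method of multipliers (ADMM) needs a penalty larger than twice the weak convexity modulus. We determine what replaces this rule when many functions, possibly all nonsmooth, are linearly coupled along a bipartite network. We assume that the finite-dimensional problem has a critical point, satisfies a mild nondegeneracy condition, and becomes convex term by term after curvature $\omega_e$ is moved across each edge $e=(i,j)$. We prove that classical ADMM with penalties $\rho_e$ converges on all such problems if and only if there is a node potential $\varphi$ with $\omega_e=\rho_e(\varphi_i-\varphi_j)$, $|\varphi_i-\varphi_j|<1/2$ and $|\varphi_i+\varphi_j|\le 1/2$. Thus the factor two remains exact on a star, the threshold can grow linearly along a chain, and on a ring there may be no safe penalty at all. If the last inequality is strict, the squared residual is $o(1/k)$, and the convergence is linear for piecewise linear-quadratic functions. For consensus problems we obtain a sufficient penalty in terms of effective resistance, with an optimal constant.

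**Keywords:** ADMM; Weakly convex function; Penalty threshold; Electrical network; Sublinear and linear convergence

## 1 Introduction

### 1.1 Motivation and problem

Zhang and Shen [1] studied ADMM for
$$\min_x\ f(x)+g(Mx), \tag{1}$$
where $f$ is $\rho_1$-strongly convex, $g$ is $\rho_2$-weakly convex and $\rho_1>\rho_2\|M\|^2$. Moving the quadratic $\frac{\rho_2}{2}\|Mx\|^2$ from $f$ to $g$ would make both terms convex, but their algorithm acts on the terms as given. They proved convergence for a large penalty $\rho$ and exhibited divergence below $2\rho_2$. They also asked why such a threshold is needed, and proposed the case of several blocks as a further topic.

With several terms, curvature may be moved along many constraints and in different amounts. It is then natural to ask whether the threshold is local. Is it enough for each penalty to be large compared with the curvature that crosses its own constraint?

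To pose the question, fix a finite connected bipartite graph with node sets $I,J$ and a nonempty edge set $E$. Parallel edges are allowed. The ends of an edge $e$ are always written $i\in I$ and $j\in J$, and $v$ denotes a node of either kind. Consider
$$\min_{x,y}\ \sum_{i\in I}f_i(x_i)+\sum_{j\in J}g_j(y_j)\quad\text{s.t.}\quad A_ex_i=B_ey_j\quad(e\in E). \tag{2}$$
We are given real numbers $\omega_e$, of either sign, such that
$$F_i=f_i-\frac12\sum_{e\ni i}\omega_e\|A_e\cdot\|^2,\qquad G_j=g_j+\frac12\sum_{e\ni j}\omega_e\|B_e\cdot\|^2 \tag{3}$$
are convex. Problem (1) is a single edge with $\omega_e=\rho_2$. For penalties $\rho_e>0$, let
$$L_\rho(x,y,p)=\sum_if_i(x_i)+\sum_jg_j(y_j)+\sum_e\Big(\langle p_e,A_ex_i-B_ey_j\rangle+\frac{\rho_e}{2}\|A_ex_i-B_ey_j\|^2\Big).$$
The algorithm is the classical two-block ADMM,
$$\begin{cases}x^{k+1}=\arg\min_xL_\rho(x,y^k,p^k),\\ y^{k+1}=\arg\min_yL_\rho(x^{k+1},y,p^k),\\ p_e^{k+1}=p_e^k+\rho_e(A_ex_i^{k+1}-B_ey_j^{k+1}).\end{cases} \tag{4}$$
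Both minimizations split over the nodes, and neither uses the numbers $\omega_e$. Their optimality conditions are
$$\begin{cases}\sum_{e\ni i}A_e^T\big(\rho_eB_ey_j^k-p_e^k-(\rho_e+\omega_e)A_ex_i^{k+1}\big)\in\partial F_i(x_i^{k+1}),\\ \sum_{e\ni j}B_e^T\big(p_e^{k+1}+\omega_eB_ey_j^{k+1}\big)\in\partial G_j(y_j^{k+1}).\end{cases} \tag{5}$$

Our aim is to find exactly those $(\omega_e,\rho_e)$ for which (4) converges whatever the functions and matrices are.

### 1.2 Related work

For one pair of functions, the Douglas–Rachford method was analyzed by Guo, Han and Yuan [2] and by Dao and Phan [3]. Bartz, Campoy and Phan [4] treated (1) by an ADMM with two penalties adapted to the moduli.

The closest earlier work is that of Nilsson, Åkerman and Giselsson [5]. They showed that Douglas–Rachford splitting with two step sizes $\gamma_1,\gamma_2$ converges for all solvable convex pairs exactly when the relaxation lies in $(0,\min\{2,2\gamma_1/\gamma_2\})$. Take $\gamma_1=1/(\rho-\rho_2)$, $\gamma_2=1/(\rho+\rho_2)$ and relaxation $\rho/(\rho-\rho_2)$. Their theorem then gives the exact threshold $\rho>2\rho_2$ for (1) with $M$ the identity, so we do not claim that case as new. Santamaria [6] added variable relaxation and a last-iterate rate.

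For several terms, Alcantara and Takeda [7] gave sufficient step-size conditions for a product-space method when the moduli have a positive sum; see also [8]. Their coupling is a star with identity maps. Analyses of nonconvex ADMM such as [9, 10] require a term with Lipschitz gradient. Table 1 compares the results most relevant here.

**Table 1** Penalty conditions without smoothness

| | Network | Curvature | Condition | Type |
|---|---|---|---|---|
| [1] | one edge | $\rho_1-\rho_2\Vert M\Vert^2\ge\mu>0$ | $\rho>2\rho_2+8\rho_2^2\Vert M\Vert^2/\mu$ | sufficient |
| [3] | one edge, identity map | $\rho_1>\rho_2$ | $\rho>2\rho_1\rho_2/(\rho_1-\rho_2)$ | sufficient |
| [5], rescaled | one edge, identity map | $\rho_1=\rho_2$ | $\rho>2\rho_2$ | exact |
| [7] | star, identity maps | positive sum of moduli | depends on the moduli | sufficient |
| This paper | any bipartite, any maps | (3) convex | admissible potential | exact |

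Our Lyapunov function contains Bregman distances, as do those of [5, 6]. Here their weights vary from node to node and are given by the potential. The underlying inequalities are Zames–Falb multipliers [11], which were brought into optimization in [12]. The separation argument for necessity is in the spirit of the duality bounds for such multipliers [13]. Deriving a last-iterate rate from a bound on residual growth follows [6], although we prove that bound differently. The use of polyhedrality for a linear rate is standard; see [14].

### 1.3 Contributions

Regard $\omega_e$ as a current and $\rho_e$ as a conductance. We call $\varphi:I\cup J\to\mathbb R$ an *admissible potential* if, on every edge,
$$\omega_e=\rho_e(\varphi_i-\varphi_j),\qquad|\varphi_i-\varphi_j|<\tfrac12,\qquad|\varphi_i+\varphi_j|\le\tfrac12. \tag{6}$$
It is *strictly admissible* if the last inequality is strict on every edge. For the problems that satisfy Assumption 3.1 below, we prove the following.

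- ADMM converges for all problems and starting points if and only if an admissible potential exists. When none exists, there is a counterexample with quadratic functions on $\mathbb R^2$. The counterexample depends on the penalties.
- On a star, the exact condition is $\rho_e>2|\omega_e|$ on each edge. In general the threshold is not local. A chain of $n\ge3$ coupled copies of (1) with a common penalty needs exactly $\rho\ge2(n-1)\rho_2$. Once the chain is closed into a ring, no penalties are safe.
- A strictly admissible potential gives an $o(1/k)$ rate for the squared residual of the last iterate. For piecewise linear-quadratic functions it gives a linear rate.
- Suppose a consensus problem has one $\omega$-strongly convex node, one $\omega$-weakly convex node, and otherwise convex nodes. Then $\rho>2\omega R_{\rm eff}$ suffices, where $R_{\rm eff}$ is the effective resistance between the two nodes. No constant smaller than 2 works on all networks.

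Section 2 collects preliminaries. Section 3 proves the criterion and Section 4 the rates. Section 5 treats consensus problems, and Section 6 concludes.

## 2 Preliminaries

All spaces are finite-dimensional and Euclidean. We write
$$t_\pm=\max\{\pm t,0\},\qquad \Delta a^k=a^{k+1}-a^k,\qquad s_e=\omega_e/\rho_e.$$
An omitted iteration index means $k$. Thus $\Delta\|a\|^2=\|a^{k+1}\|^2-\|a^k\|^2$.

For a proper closed convex function $F$ with conjugate $F^*$, the Fenchel–Young inequality reads $F(x)+F^*(\xi)\ge\langle\xi,x\rangle$. Equality holds exactly when $\xi\in\partial F(x)$, or equivalently $x\in\partial F^*(\xi)$.

**Definition 2.1** A point $(x^*,y^*,p^*)$ is *critical* if $A_ex_i^*=B_ey_j^*$ for all $e$, and
$$\xi_i^*:=-\sum_{e\ni i}A_e^T(p_e^*+\omega_eA_ex_i^*)\in\partial F_i(x_i^*),\qquad \xi_j^*:=\sum_{e\ni j}B_e^T(p_e^*+\omega_eB_ey_j^*)\in\partial G_j(y_j^*). \tag{7}$$

These are the usual first-order conditions for (2). They are also the KKT conditions for minimizing the convex function $\sum F_i+\sum G_j$ under the same constraints. The two objectives agree on the feasible set, so $(x^*,y^*)$ is a global solution of (2).

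Recall that $|a|+|b|=\max\{|a+b|,|a-b|\}$ for real $a,b$. An admissible potential therefore satisfies
$$|\varphi_i|+|\varphi_j|\le\tfrac12\ \text{ on every edge},\qquad\kappa:=\tfrac12-\max_v|\varphi_v|>0. \tag{8}$$
Indeed, $|\varphi_v|=1/2$ would force a neighbor of $v$ to have potential zero, contrary to the strict inequality in (6).

We use two published facts for the linear rate.

- The graph of the subdifferential of a proper convex piecewise linear-quadratic function is a finite union of polyhedra [15, Proposition 12.30].
- If the graph of a set-valued map $K$ is a finite union of polyhedra and $K^{-1}(0)\ne\emptyset$, then there are $C,\epsilon>0$ such that $\operatorname{dist}(a,K^{-1}(0))\le C\|b\|$ whenever $b\in K(a)$ and $\|b\|\le\epsilon$ [16].

## 3 Convergence analysis

**Assumption 3.1**

(i) The functions $F_i$ and $G_j$ in (3) are proper, closed and convex.

(ii) The functions $F_i+\frac12\sum_{e\ni i}\|A_e\cdot\|^2$ and $G_j+\frac12\sum_{e\ni j}\|B_e\cdot\|^2$ are strongly convex.

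(iii) A critical point exists.

*Remark 1* Condition (ii) holds at a node if its function is strongly convex, or if its stacked matrices have full column rank. By (i), it remains true with any positive weights on the quadratics. Hence, if all $|s_e|<1$, the subproblems in (4) are strongly convex. By (5), $x^{k+1}$ and $y^k$ are then Lipschitz functions of $(B_ey_j^k,p_e^k)_{e\in E}$ for $k\ge1$.

Suppose that $\varphi$ is admissible, and fix a critical point. Put $c_e=\sqrt{\rho_e+\omega_e}$. For $k\ge1$ define
$$X_e^k=c_eA_e(x_i^{k+1}-x_i^*),\qquad Y_e^k=c_eB_e(y_j^k-y_j^*),$$
$$V_e^k=c_e^{-1}\big(p_e^k-p_e^*+\omega_eB_e(y_j^k-y_j^*)\big),\qquad U_e^k=Y_e^k-V_e^k-X_e^k.$$
The multiplier update in (4) becomes
$$X_e-Y_e=(1+s_e)\Delta V_e+(1-s_e)\Delta Y_e. \tag{9}$$
Let $\xi_i^k\in\partial F_i(x_i^{k+1})$ and $\xi_j^k\in\partial G_j(y_j^k)$ be the subgradients given by (5). Subtracting (7) gives, for all $k,l\ge1$,
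$$\sum_{e\ni i}\langle U_e^k,X_e^l\rangle=\langle\xi_i^k-\xi_i^*,x_i^{l+1}-x_i^*\rangle,\qquad\sum_{e\ni j}\langle V_e^k,Y_e^l\rangle=\langle\xi_j^k-\xi_j^*,y_j^l-y_j^*\rangle. \tag{10}$$

The analysis rests on an identity for a single edge. We allow an error $d$ in (9), which will be needed in Section 4. For real $\alpha$, write
$$S_\alpha(U,X)=\langle U,X\rangle+\alpha_+\langle U^{k+1},\Delta X\rangle+\alpha_-\langle X^{k+1},\Delta U\rangle.$$

**Lemma 3.1** *Let $\alpha,\beta\in\mathbb R$ and $s=(\alpha-\beta)/2$. Let $X,Y,U,V$ be any sequences with $U+X=Y-V$. Put*
$$w=Y-V,\quad z=Y+V,\quad r=X-Y,\quad d=r-(1+s)\Delta V-(1-s)\Delta Y,$$
*and*
$$\begin{aligned}
Q&=\tfrac12\|z\|^2-\tfrac{|\alpha|}4\|w\|^2+\tfrac\beta4\langle z,w\rangle-\tfrac{|\beta|}2\langle V,Y\rangle+\tfrac{\alpha_+}2\|U\|^2+\tfrac{\alpha_-}2\|X\|^2,\\
R&=\tfrac32\big(\beta_+\|\Delta Y\|^2+\beta_-\|\Delta V\|^2\big)+\tfrac12\big(\alpha_+\|\Delta X\|^2+\alpha_-\|\Delta U\|^2\big)+\gamma\|\Delta w\|^2,\\
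S&=S_\alpha(U,X)+S_\beta(V,Y)+2(1-|\beta|)\langle\Delta V,\Delta Y\rangle,
\end{aligned}$$
*where $\gamma=\frac14(1-|\alpha|-|\beta|)(2+|\alpha|-|\beta|)$. Then*
$$\Delta Q+R+S=-\langle d,\,z+2r-d+\alpha\Delta w\rangle. \tag{11}$$

*Proof* Since $\Delta U+\Delta X=\Delta w$,
$$\langle U^{k+1},\Delta X\rangle=\langle U,\Delta w\rangle+\tfrac12\|\Delta w\|^2-\tfrac12\|\Delta X\|^2-\tfrac12\Delta\|U\|^2,$$
and the same holds with $U$ and $X$ exchanged. From $U=-V-r$ and $X=Y+r$ we get
$$\langle U,X\rangle+\langle V,Y\rangle=-\langle r,z+r\rangle,\qquad\alpha_+U+\alpha_-X=\tfrac{|\alpha|}2w-\alpha\big(\tfrac z2+r\big).$$
Therefore
$$\begin{aligned}S_\alpha(U,X)+\langle V,Y\rangle={}&-\langle r,z+r+\alpha\Delta w\rangle-\tfrac\alpha2\langle z,\Delta w\rangle+\tfrac{|\alpha|}4\big(\Delta\|w\|^2+\|\Delta w\|^2\big)\\&-\tfrac{\alpha_+}2\big(\Delta\|U\|^2+\|\Delta X\|^2\big)-\tfrac{\alpha_-}2\big(\Delta\|X\|^2+\|\Delta U\|^2\big).\end{aligned} \tag{12}$$
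Using $\beta_\pm=(|\beta|\pm\beta)/2$, we also have
$$S_\beta(V,Y)-\langle V,Y\rangle=\tfrac{|\beta|}2\big(\Delta\langle V,Y\rangle+\langle\Delta V,\Delta Y\rangle\big)+\tfrac\beta4\big(\langle z,\Delta w\rangle-\langle w,\Delta z\rangle\big). \tag{13}$$

Let $\mathcal E$ denote the right side of (11). Since $r=\Delta z-s\Delta w+d$, the first two terms on the right of (12) add up to
$$\mathcal E-\tfrac12\Delta\|z\|^2-\tfrac12\|\Delta z\|^2-\tfrac\beta2\langle z,\Delta w\rangle-\beta\langle\Delta z,\Delta w\rangle+\tfrac{\alpha^2-\beta^2}4\|\Delta w\|^2.$$
Add (12), (13) and $2(1-|\beta|)\langle\Delta V,\Delta Y\rangle$, and use
$$\langle z,\Delta w\rangle+\langle w,\Delta z\rangle=\Delta\langle z,w\rangle-\langle\Delta z,\Delta w\rangle.$$
This shows that $\Delta Q+S-\mathcal E+\frac12(\alpha_+\|\Delta X\|^2+\alpha_-\|\Delta U\|^2)$ equals
$$-\tfrac12\|\Delta z\|^2-\tfrac{3\beta}4\langle\Delta z,\Delta w\rangle+\tfrac{\alpha^2-\beta^2+|\alpha|}4\|\Delta w\|^2+\big(2-\tfrac{3|\beta|}2\big)\langle\Delta V,\Delta Y\rangle.$$
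Now substitute, in turn,
$$\|\Delta z\|^2=\|\Delta w\|^2+4\langle\Delta V,\Delta Y\rangle,\qquad\langle\Delta z,\Delta w\rangle=\|\Delta Y\|^2-\|\Delta V\|^2,$$
$$2\langle\Delta V,\Delta Y\rangle=\|\Delta V\|^2+\|\Delta Y\|^2-\|\Delta w\|^2.$$
Because $4\gamma=2-|\alpha|-3|\beta|-\alpha^2+\beta^2$, the expression becomes
$$-\tfrac32\big(\beta_+\|\Delta Y\|^2+\beta_-\|\Delta V\|^2\big)-\gamma\|\Delta w\|^2.$$
This is (11). □

On the edge $e$ we apply the lemma with $\alpha=2\varphi_i$ and $\beta=2\varphi_j$. The equation in (6) gives $s=s_e$, so $d=0$ by (9). By (8), $\gamma_e\ge0$, and hence $R_e\ge0$.

At a node $i$, introduce the Bregman distances
$$D_i^k=F_i(x_i^{k+1})-F_i(x_i^*)-\langle\xi_i^*,x_i^{k+1}-x_i^*\rangle,$$
$$\tilde D_i^k=F_i^*(\xi_i^k)-F_i^*(\xi_i^*)-\langle x_i^*,\xi_i^k-\xi_i^*\rangle.$$
Define $D_j^k,\tilde D_j^k$ in the same way from $G_j$, $y_j^k$ and $\xi_j^k$. Our Lyapunov function is
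$$H^k=\sum_eQ_e^k+2\sum_v\big((\varphi_v)_+D_v^k+(\varphi_v)_-\tilde D_v^k\big).$$
We also put
$$N^k=\sum_e\big(\|Y_e^k\|^2+\|V_e^k\|^2\big),\qquad h^k=\sum_e\big(\|\Delta Y_e^k\|^2+\|\Delta V_e^k\|^2\big).$$
The residual $h^k$ does not depend on the chosen critical point, and
$$h^k=\sum_e\|\Delta w_e\|^2+2\sum_e\langle\Delta V_e,\Delta Y_e\rangle. \tag{14}$$

**Lemma 3.2** *Under Assumption 3.1, if $\varphi$ is admissible, then $\kappa N^k\le H^k\le\frac32N^k$ and*
$$H^k-H^{k+1}\ge\sum_eR_e+4\kappa\sum_e\langle\Delta V_e,\Delta Y_e\rangle. \tag{15}$$
*Both sums on the right are nonnegative.*

*Proof* The Bregman distances are nonnegative. By (10) and convexity,
$$D_i+\tilde D_i=\sum_{e\ni i}\langle U_e,X_e\rangle,\quad\Delta D_i\le\sum_{e\ni i}\langle U_e^{k+1},\Delta X_e\rangle,\quad\Delta\tilde D_i\le\sum_{e\ni i}\langle X_e^{k+1},\Delta U_e\rangle.$$
The same relations hold at $j$ with $(V,Y)$. Monotonicity of $\partial G_j$ gives $\sum_{e\ni j}\langle\Delta V_e,\Delta Y_e\rangle\ge0$.

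Sum (11) over the edges. The weight $\alpha$ is common to all edges at $i$, and $\beta$ is common to all edges at $j$. We can therefore apply these relations node by node. Since $2(1-|\beta|)\ge4\kappa$, this yields (15).

For the lower bound, put $n_e=\|Y_e\|^2+\|V_e\|^2$. Expanding $Q_e$ gives
$$Q_e-\langle V_e,Y_e\rangle\ge\Big(\frac12-\frac{|\alpha|+|\beta|}4-\frac{\big||\alpha|-|\beta|\big|}4\Big)n_e\ge\kappa n_e. \tag{16}$$
As $\sum_e\langle V_e,Y_e\rangle\ge0$, we get $H\ge\kappa N$.

For the upper bound, the node terms of $H$ are at most $\sum_e(|\alpha|\langle U_e,X_e\rangle+|\beta|\langle V_e,Y_e\rangle)$. Using $U_e+X_e=w_e$, we obtain
$$H\le\sum_e\Big(\tfrac12\|z_e\|^2+\tfrac{|\alpha|}4\|w_e\|^2+\tfrac\beta4\langle z_e,w_e\rangle+\tfrac{|\beta|}2\langle V_e,Y_e\rangle\Big)\le\sum_e\Big(1+\tfrac{|\alpha|+|\beta|}2\Big)n_e\le\tfrac32N.\qquad□$$

**Theorem 3.3** *Suppose Assumption 3.1 holds and an admissible potential exists. Then, from every starting point, the sequence $(x^k,y^k,p^k)$ generated by (4) converges to a critical point. In particular, $(x^k,y^k)$ converges to a global solution of (2).*

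*Proof* By Lemma 3.2 and Remark 1, the iterates are bounded. Moreover, $R_e\to0$ on each edge and $\sum_e\langle\Delta V_e,\Delta Y_e\rangle\to0$.

We claim that $\Delta w_e\to0$ on every edge. This is immediate if $\gamma_e>0$. If $\gamma_e=0$, then $|\alpha|+|\beta|=1>|\alpha-\beta|$, so $\alpha$ and $\beta$ are nonzero and have the same sign. If they are positive, then $\Delta X_e,\Delta Y_e\to0$. If they are negative, then $\Delta U_e,\Delta V_e\to0$. In both cases $\Delta r_e\to0$, because $r_e=X_e-Y_e=-U_e-V_e$.

By (9), the sums $r_e^k+\dots+r_e^{k+n-1}$ are bounded by a constant $C$ independent of $k$ and $n$. Hence $\limsup_k\|r_e^k\|\le C/n$ for every $n$, and so $r_e\to0$. One of $\Delta Y_e,\Delta V_e$ tends to zero, so by (9) both do. This proves the claim, and (14) gives $h^k\to0$.

It follows that $B_e\Delta y_j^k\to0$ and $\Delta p^k\to0$. Subdifferentials of closed convex functions have closed graphs, so by (4) and (5) every cluster point is critical.

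Center $H$ at one cluster point. Then $H^k\le\frac32N^k\to0$ along a subsequence. Since $H^k$ is nonincreasing, $H^k\to0$, and therefore $N^k\to0$. Remark 1 now gives convergence of the whole sequence. □

For the converse we construct geometric trajectories. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $a^H$ for the conjugate transpose. For $\zeta\in\mathbb C\setminus\{1\}$ put $q=\zeta/(\zeta-1)$. Then $|q|>1$ exactly when $\operatorname{Re}\zeta>1/2$. Given vectors $a_e,b_e\in\mathbb C^2$, define
$$t_i=\sum_{e\ni i}\rho_e\,a_e^H\big((\zeta+1)b_e-(\zeta+s_e)a_e\big),\qquad t_j=\sum_{e\ni j}\rho_e\,b_e^H\big((\zeta-1)a_e-(\zeta-s_e)b_e\big). \tag{17}$$

**Lemma 3.4** *Let $\operatorname{Re}\zeta\ge1/2$ and $\zeta\neq1$. Suppose the vectors $a_e,b_e$ are not all zero and every $t_v$ is real and nonnegative. Then there is a problem with quadratic functions on $\mathbb R^2$, satisfying Assumption 3.1, for which (5) and the multiplier update have a nonzero solution proportional to $q^k$.*

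*Proof* Let $x_i,y_j\in\mathbb C$, and set
$$A_ex=xa_e,\qquad B_ey=yb_e,\qquad F_i=\tfrac{t_i}2|\cdot|^2,\qquad G_j=\tfrac{t_j}2|\cdot|^2.$$
Define $f_i,g_j$ by (3). The real adjoints of $A_e,B_e$ are $a_e^H,b_e^H$. Take
$$x_i^{k+1}=y_j^k=q^k,\qquad p_e^k=\rho_eq^k\big((\zeta-1)a_e-\zeta b_e\big). \tag{18}$$
The multiplier update holds because $(q-1)(\zeta-1)=1$ and $(q-1)\zeta=q$. Conditions (5) reduce to (17).

At a node all of whose own vectors vanish, use instead the function $\frac12|\cdot|^2$ and the constant iterate $0$. Then Assumption 3.1 holds, with the origin as a critical point. □

**Theorem 3.5** *Suppose no admissible potential exists. Then there is a problem satisfying Assumption 3.1, with quadratic functions on $\mathbb R^2$ and strongly convex subproblems, on which (4) fails to converge from some starting point. Unless $\max_e|s_e|=1/2$, the iterates can be made to grow geometrically.*

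*Proof* First suppose that $|s_e|\ge1/2$ on some edge. Take $\zeta=\min\{|s_e|,3/4\}$. Let $b_e$ be a unit vector if $s_e>0$, and let $a_e$ be a unit vector if $s_e<0$. Set all other vectors to zero.

At the one active node, $t_v=\rho_e(|s_e|-\zeta)\ge0$, and the subproblem has curvature $\rho_e(1-\zeta)>0$. Lemma 3.4 gives an ADMM trajectory with $q\le-1$. If $|s_e|>1/2$, then $q<-1$.

Now suppose that all $|s_e|<1/2$, so that the subproblems are strongly convex by Remark 1. Assume that the hypothesis of Lemma 3.4 cannot be met for any $\zeta$ with $\operatorname{Re}\zeta>1/2$. We construct an admissible potential, which is a contradiction.

Fix $\eta>1/2$, and let $\operatorname{Re}\zeta=\eta$ and $\operatorname{Im}\zeta=\tau>0$. The vector $(t_v)$ depends linearly on the Gram matrices of the pairs $(a_e,b_e)$, and these are arbitrary Hermitian positive semidefinite $2\times2$ matrices. When their traces sum to one, $(t_v)$ ranges over a compact convex subset of $\mathbb C^{I\cup J}$. By assumption, this set misses the closed convex cone $[0,\infty)^{I\cup J}$.

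Strict separation gives numbers $m_v\in\mathbb C$ with $\operatorname{Re}m_v\ge0$ such that $\operatorname{Re}\sum_vm_vt_v<0$ on the compact set. Consider one edge at a time and write $s=s_e$. For all nonzero $(a,b)\in\mathbb C^2$,
$$\operatorname{Re}\Big[m_i\big((\zeta+s)|a|^2-(\zeta+1)\bar ab\big)+m_j\big((\zeta-s)|b|^2-(\zeta-1)\bar ba\big)\Big]>0.$$
In particular $m_v\ne0$, and we put $\psi_v=\arg m_v\in[-\pi/2,\pi/2]$. The determinant of this Hermitian form is positive, so
$$\begin{aligned}4\operatorname{Re}\big(m_i(\zeta+s)\big)\operatorname{Re}\big(m_j(\zeta-s)\big)&>\big|m_i(\zeta+1)+\overline{m_j(\zeta-1)}\big|^2\\&\ge2|m_im_j||\zeta^2-1|+2\operatorname{Re}\big(m_im_j(\zeta^2-1)\big).\end{aligned}$$
Use $2\operatorname{Re}a\operatorname{Re}b=\operatorname{Re}(ab)+\operatorname{Re}(a\bar b)$ on the left and divide by $2|m_im_j|$. With $\vartheta=\arg(\zeta+s)-\arg(\zeta-s)$, this gives
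$$(1-s^2)\cos(\psi_i+\psi_j)+|\zeta^2-s^2|\cos(\psi_i-\psi_j+\vartheta)>|\zeta^2-1|. \tag{19}$$

Let $\tau\to\infty$. Then $\vartheta=-2s/\tau+O(\tau^{-3})$. For fixed real $c$ we have $|\zeta^2-c|^2=(\tau^2+\eta^2+c)^2-4c\eta^2$, and hence
$$|\zeta^2-c|=\tau^2+\eta^2+c-2c\eta^2\tau^{-2}+O(\tau^{-4}).$$
Thus (19) becomes
$$(1-s^2)\big(1-\cos(\psi_i+\psi_j)\big)+|\zeta^2-s^2|\big(1-\cos(\psi_i-\psi_j+\vartheta)\big)<\frac{2(1-s^2)\eta^2}{\tau^2}+O(\tau^{-4}).$$
Both terms on the left are nonnegative, and both angles have absolute value at most $\pi+o(1)$. Consequently
$$|\psi_i+\psi_j|\le\frac{2\eta}\tau+o(\tau^{-1}),\qquad\psi_i-\psi_j=\frac{2s_e}\tau+O(\tau^{-2}).$$

The numbers $\tau\psi_v/2$ are therefore bounded. Any cluster point $\varphi$ of them satisfies $\varphi_i-\varphi_j=s_e$ and $|\varphi_i+\varphi_j|\le\eta$ on every edge. Letting $\eta\downarrow1/2$ and taking another cluster point gives an admissible potential. □

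*Remark 2* On the problems just constructed, (4) is a linear iteration whose matrix depends continuously on the data. A spectral radius greater than one therefore persists when a small multiple of $|\cdot|^2$ is added to every function. So the geometric divergence also occurs with all $F_i$ and $G_j$ strongly convex. The size of this perturbation depends on the penalties.

Call the penalties *safe* if every sequence generated by (4) converges, on every problem satisfying Assumption 3.1. Theorems 3.3 and 3.5 say that the penalties are safe exactly when an admissible potential exists. The following two cases are explicit.

**Corollary 3.6**

(i) *For the star problem $\min f(x)+\sum_jg_j(M_jx)$, with one edge $M_jx=y_j$ for each $j$, the penalties are safe if and only if $\rho_j>2|\omega_j|$ for every $j$.*

(ii) *Let all $\rho_e=\rho$. If there is no node function $\Phi$ with $\omega_e=\Phi_i-\Phi_j$, then no $\rho$ is safe. Otherwise $\rho$ is safe if and only if*
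$$\rho>2\max_e|\omega_e|\qquad\text{and}\qquad\rho\ge\max_e(\Phi_i+\Phi_j)-\min_e(\Phi_i+\Phi_j). \tag{20}$$

*Proof* In (i), necessity is part of (6). For sufficiency, put $\varphi=0$ at the center and $\varphi_j=-\omega_j/\rho_j$.

In (ii), connectedness forces $\varphi=\Phi/\rho+\text{const}$. The constant can place all sums $\varphi_i+\varphi_j$ in $[-1/2,1/2]$ exactly when the second condition in (20) holds. □

The first condition in (20) is the threshold observed in [1], and it comes from trajectories that change sign at every step. The other obstructions come from slowly rotating trajectories, since $q\to1$ as $\tau\to\infty$. They are invisible on a single edge.

**Example 3.7** Couple $n$ copies of (1) in a chain:
$$\min\ \sum_{l=1}^nf_l(x_l)+\sum_{l=1}^{n-1}g_l(M_lx_l,K_lx_{l+1})+g_n(M_nx_n).$$
Introduce one constraint for each argument of each $g_l$. Suppose that $f_l-\frac{\rho_2}2\|M_l\cdot\|^2$ is convex, where $\rho_2>0$. Suppose also that $g_l$ becomes convex when $\frac{\rho_2}2\|\cdot\|^2$ is added in its first argument.

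The edges carry the curvatures $\rho_2,0,\rho_2,\dots,0,\rho_2$. We may take $\Phi=-(l-1)\rho_2$ at $f_l$ and $\Phi=-l\rho_2$ at $g_l$. By (20), a common penalty is safe exactly when
$$\rho>2\rho_2\qquad\text{and}\qquad\rho\ge2(n-1)\rho_2.$$
The threshold grows with $n$, although each weakly convex term is compensated by its own neighbor.

Now close the chain by giving $g_n$ a second argument $K_nx_1$. A potential would have to decrease strictly around the ring, which is impossible. Hence no penalties are safe, even if they vary from edge to edge.

## 4 Sublinear and linear convergence rate analysis

If $\varphi$ is strictly admissible, then every $\gamma_e$ is positive. By (14) and (15),
$$H^k-H^{k+1}\ge\delta h^k,\qquad\delta=\min\{2\kappa,\min_e\gamma_e\}>0. \tag{21}$$

### 4.1 Sublinear convergence rate analysis

Inequality (21) makes $h^k$ summable. To obtain a rate for the last iterate, we show that the residual can grow by at most a constant factor. For this we apply Lemma 3.1 to filtered sequences. Given $\lambda\in(0,1)$ and a sequence $(a^k)_{k\ge1}$, put
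$$\hat a^1=0,\qquad\hat a^{k+1}=\lambda\hat a^k+\Delta a^k.$$

**Lemma 4.1** *Let $F$ be proper, closed and convex, and let $\xi^k\in\partial F(x^k)$ for $k\ge1$. Suppose that $|\alpha|\le1$, $0\le c\le2(1-|\alpha|)$ and $4(1/\lambda-1)\le\theta\le1$. Then, for all $n\ge1$,*
$$\sum_{k=1}^{n-1}\Big(S_\alpha(\hat\xi,\hat x)+c\langle\Delta\hat\xi,\Delta\hat x\rangle\Big)+\theta\langle\hat\xi^n,\hat x^n\rangle\ge0. \tag{22}$$

*Proof* A bar denotes the running average $\bar a^1=a^1$, $\bar a^{k+1}=\lambda\bar a^k+(1-\lambda)a^k$. Thus $\hat a=a-\bar a$. Put $a^k=F(x^k)$ and $b^k=F^*(\xi^k)$, and define
$$P=a+\bar b-\langle\bar\xi,x\rangle,\qquad\tilde P=\bar a+b-\langle\xi,\bar x\rangle,\qquad\varepsilon=\bar a+\bar b-\langle\bar\xi,\bar x\rangle.$$
These are averages of Fenchel–Young gaps, so they are nonnegative. They vanish at $k=1$. With $m=\langle\hat\xi,\hat x\rangle$, the equality $a+b=\langle\xi,x\rangle$ gives
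$$m=P+\tilde P-\varepsilon,\qquad\varepsilon^{k+1}=\lambda\varepsilon^k+\lambda(1-\lambda)m^k. \tag{23}$$

Let $W_n=\sum_{k\le n}m^k$ and $\Pi=\sum_{k\le n}(P^k+\tilde P^k)$. The second identity in (23) gives $W_n\ge\sum_{k\le n+1}\varepsilon^k\ge0$. The first then gives $2W_n\ge\Pi$. The terms $m^k$ in (22) therefore contribute
$$(1-\theta)W_{n-1}+\theta W_n\ge\theta\Pi/2.$$

For the other terms, note that $\lambda\hat x^k=x^k-\bar x^{k+1}$ and $\langle\xi^{k+1},x^k\rangle\le a^k+b^{k+1}$. Hence
$$\lambda\langle\hat\xi^{k+1},\hat x^k\rangle\le\tilde P^{k+1}+\lambda P^k-\varepsilon^{k+1}.$$
Put $\mu=1/\lambda-1$. By (23) and the symmetry between $F$ and $F^*$,
$$\langle\hat\xi^{k+1},\Delta\hat x\rangle\ge\Delta P-\mu\tilde P^{k+1},\qquad\langle\hat x^{k+1},\Delta\hat\xi\rangle\ge\Delta\tilde P-\mu P^{k+1}.$$
Adding these inequalities and subtracting $\Delta m$ gives
$$\langle\Delta\hat\xi,\Delta\hat x\rangle\ge\Delta\varepsilon-\mu(P^{k+1}+\tilde P^{k+1}).$$
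After summation, the other terms of (22) are at least $-\mu(|\alpha|+c)\Pi\ge-2\mu\Pi\ge-\theta\Pi/2$. □

**Theorem 4.2** *Suppose Assumption 3.1 holds and $\varphi$ is admissible. There is a constant $C$, depending only on the graph and $\varphi$, such that $h^n\le Ch^k$ for all $n\ge k\ge1$. If $\varphi$ is strictly admissible, then*
$$\sum_e\Big(\rho_e\|B_e(y_j^{k+1}-y_j^k)\|^2+\frac1{\rho_e}\|p_e^{k+1}-p_e^k\|^2\Big)=o(1/k). \tag{24}$$

*Proof* Choose $\lambda$ with $4(1/\lambda-1)=\kappa$, and filter the sequences $X_e,Y_e,U_e,V_e$. Let $\hat Q_e,\hat R_e,\hat S_e,\hat N$ be the quantities formed from the filtered sequences.

The relation $\hat U_e+\hat X_e=\hat Y_e-\hat V_e$ still holds. By (9) and the filter recursion, the error in Lemma 3.1 satisfies $d_e^1=-r_e^1$ and $d_e^{k+1}=\lambda d_e^k$. Also $\hat Q_e^1=0$ and $\hat R_e\ge0$.

By (10), Lemma 4.1 applies at each node. At $i$ we use $c=0$ and $\theta=\kappa$. At $j$ we use $c=2(1-|\beta|)$ and $\theta=1$. Together with (16), this gives
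$$\sum_e\hat Q_e^n+\sum_{k<n}\sum_e\hat S_e^k\ge\kappa\hat N^n-\kappa\sum_e\langle\hat U_e^n,\hat X_e^n\rangle\ge\frac\kappa2\hat N^n.$$
The last step uses $\langle\hat U_e,\hat X_e\rangle\le\frac14\|\hat Y_e-\hat V_e\|^2$.

Put $\nu_n=\max_{k\le n}\hat N^k$, and sum (11) over $e$ and over $k<n$. We have $\|d_e^k\|\le2\lambda^{k-1}\sqrt{h^1}$, and $\hat r_e-d_e$ is a fixed combination of $\Delta\hat V_e$ and $\Delta\hat Y_e$. Hence
$$\hat N^n\le C_1\sqrt{h^1}\big(\sqrt{\nu_n}+\sqrt{h^1}\big).$$
The right side is nondecreasing in $n$, so it also bounds $\nu_n$. Therefore $\nu_n\le C_2h^1$ for all $n$.

Since $\Delta a^n=\hat a^{n+1}-\lambda\hat a^n$, we get $h^n\le4C_2h^1$. The constants depend only on the graph and $\varphi$. Starting the filter at $k$ instead of $1$ proves the first assertion.

If $\varphi$ is strictly admissible, (21) gives $\sum_kh^k<\infty$. Then
$$\tfrac n2h^n\le C\sum_{k\ge n/2}h^k\to0.$$
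The left side of (24) is at most a constant multiple of $h^k$. □

### 4.2 Linear convergence rate

**Theorem 4.3** *Suppose Assumption 3.1 holds, a strictly admissible potential exists, and all $f_i,g_j$ are piecewise linear-quadratic. Then $(x^k,y^k,p^k)$ converges R-linearly to a critical point.*

*Proof* Write the conditions of Definition 2.1 as $0\in K(x,y,p)$. The functions $F_i,G_j$ are convex and piecewise linear-quadratic, so the graph of $K$ is a finite union of polyhedra.

By (4) and (5), $K(x^{k+1},y^{k+1},p^{k+1})$ contains a vector of norm $O(\sqrt{h^k})$. By the error bound in Section 2, for large $k$ there is a critical point within distance $O(\sqrt{h^k})$ of this iterate. Center $H$ at that point and put $T^k=\sum_{l\ge k}h^l$. Then (21) and Lemma 3.2 give
$$T^{k+1}\le H^{k+1}/\delta\le Ch^k=C(T^k-T^{k+1}),$$
with $C$ independent of $k$.

So $T^k$ decays geometrically. It follows that $(B_ey_j^k,p_e^k)$ converges R-linearly, and Remark 1 completes the proof. □

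*Remark 3* The theorem covers a quadratic data term with minimax-concave penalties and polyhedral constraints, provided Assumption 3.1 holds. For the star in Corollary 3.6(i), both rates hold throughout the exact range $\rho_j>2|\omega_j|$, because the potential used there is strictly admissible.

## 5 Example: consensus ADMM

Let all $A_e,B_e$ be the identity and all $\rho_e=\rho$. Then (2) is the minimization of $\sum_vf_v$ over a network, where we now write $f_v$ on both sides of the graph. A nonbipartite network is included by placing a node with the zero function on each edge.

Suppose that $f_v-\frac{\sigma_v}2\|\cdot\|^2$ is proper, closed and convex, and that $\sum_v\sigma_v=0$. A positive sum can be reduced to this case by lowering some $\sigma_v$. We are now free to choose how the curvature is routed, and we route it as an electrical current. Let $\Lambda$ be the graph Laplacian, solve $\Lambda\Phi=\sigma$, and set $\omega_e=\Phi_i-\Phi_j$. The functions in (3) are then exactly $f_v-\frac{\sigma_v}2\|\cdot\|^2$.

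**Corollary 5.1** *In this setting, suppose a critical point exists. If $\rho>2(\max\Phi-\min\Phi)$, then ADMM converges and (24) holds. In particular, suppose $\sigma_{v_1}=\omega>0$, $\sigma_{v_2}=-\omega$, and all other moduli are zero. Then it suffices that*
$$\rho>2\omega R_{\rm eff}(v_1,v_2). \tag{25}$$

*Proof* After adding a constant, $\varphi=\Phi/\rho$ takes values in $(-1/4,1/4)$, so it is strictly admissible. In the special case, the maximum principle places the extremes of $\Phi$ at $v_1$ and $v_2$. Their difference is $\omega R_{\rm eff}(v_1,v_2)$ by the definition of effective resistance. □

Theorem 3.5 uses general matrices, so it does not give necessity for consensus problems. The next result gives a lower bound with identity matrices.

**Proposition 5.2** *Let $\varphi=\Phi/\rho$, and suppose all $|s_e|<1$. For a node $o$ of degree $d_o$, put*
$$\mu_o=\frac1{d_o}\sum_{e\ni o}\frac{\varphi_i+\varphi_j}2,\qquad\bar\mu=\frac1\Gamma\sum_e(1-s_e^2)\frac{\varphi_i+\varphi_j}2,\qquad\Gamma=\sum_e(1-s_e^2).$$
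*If $\mu_o-\bar\mu>1/2$, there is a consensus problem on $\mathbb R^4$, with moduli $\sigma_v$ and a critical point, that has a geometrically growing ADMM trajectory.*

*Proof* Fix $\eta\in(1/2,\mu_o-\bar\mu)$. Let $\operatorname{Re}\zeta=\eta$, and let $\tau=\operatorname{Im}\zeta$ be large. Define a real matrix $T$, indexed by the nodes, by
$$a^TTb=\sum_e\big(s_e(a_ib_i-a_jb_j)-a_ib_j+a_jb_i\big),$$
and put $Z=\zeta\Lambda+T$.

Take nonzero vectors $\Xi_v\in\mathbb C^2$. Set $x_i^{k+1}=q^k\Xi_i$ and $y_j^k=q^k\Xi_j$, and define $p^k$ by (18) with $a_e=\Xi_i$ and $b_e=\Xi_j$. The multiplier update holds, and (5) requires the subgradient $-\rho q^k(Z\Xi)_v$ at the point $q^k\Xi_v$.

This requirement can be met whenever all $t_v=-\rho\,\Xi_v^H(Z\Xi)_v$ are real and nonnegative. Indeed, take
$$f_v-\frac{\sigma_v}2\|\cdot\|^2=\frac{t_v}{2\|\Xi_v\|^2}\|\cdot\|^2+\text{the indicator of }\mathbb C\,\Xi_v.$$
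The origin is critical for this problem. It remains to choose $\Xi$.

The matrix $\Lambda$ with row and column $o$ deleted is invertible. Hence, for large $\tau$, there is a unique $z\in\mathbb C^{I\cup J}$ with $z_o=1$ and $(Zz)_v=0$ for $v\ne o$. It is analytic in $1/\zeta$.

Let $\chi=1/2$ on $I$ and $\chi=-1/2$ on $J$. From the definition of $T$,
$$T\mathbf 1=\Lambda(\varphi-\chi),\qquad T^T\mathbf 1=\Lambda(\varphi+\chi),\qquad(\varphi+\chi)^TT(\varphi-\chi)=-2\Gamma\bar\mu.$$
Put $\nu^\pm=(\varphi_o\pm\chi_o)\mathbf 1-(\varphi\pm\chi)$. The first two identities give
$$z=\mathbf 1+\nu^-/\zeta+O(\tau^{-2}),\qquad Z^T(\mathbf 1+\nu^+/\zeta)=T^T\nu^+/\zeta.$$
They also give $(\nu^+)^TT\mathbf 1=\mathbf 1^TT\nu^-=\Gamma$. By the third identity, $(\nu^+)^TT\nu^-=2\Gamma(\varphi_o-\bar\mu)$. Since $\nu_o^+=0$,
$$(Zz)_o=(\mathbf 1+\nu^+/\zeta)^TZz=\frac{(\nu^+)^TTz}\zeta=\frac\Gamma\zeta+\frac{2\Gamma(\varphi_o-\bar\mu)}{\zeta^2}+O(\tau^{-3}).$$

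Now take $\Xi_v=(z_v,0)$ for $v\ne o$ and $\Xi_o=(1,\sqrt{\theta/d_o})$, where
$$\theta=-\operatorname{Im}(Zz)_o/\tau=\Gamma\tau^{-2}+O(\tau^{-3})>0.$$
Then $t_v=0$ for $v\ne o$. Since $Z_{oo}=d_o(\zeta+2\varphi_o-2\mu_o)$, the choice of $\theta$ makes $t_o$ real, and
$$\frac{t_o}\rho=-(Zz)_o-\theta(\zeta+2\varphi_o-2\mu_o)=\frac{2\Gamma(\mu_o-\bar\mu-\eta)}{\tau^2}+O(\tau^{-3}).$$
This is positive for large $\tau$, and $|q|>1$ because $\eta>1/2$. □

Consider a path with $n$ edges, with moduli $\omega$ and $-\omega$ at its ends $v_1$ and $v_2$ and zero elsewhere. Here $R_{\rm eff}=n$, so $\rho>2n\omega$ suffices. Proposition 5.2 with $o=v_1$ gives a divergent problem whenever $\omega<\rho<(n-1)\omega$. The worst-case threshold therefore has order $n\omega$.

Next attach one leaf $o$ to $v_1$ and many leaves to $v_2$, all with modulus zero. The effective resistance is unchanged and $\mu_o=\varphi_{v_1}$, while $\bar\mu\to\varphi_{v_2}$ as the number of leaves grows. So every $\rho\in(\omega,2n\omega)$ admits a divergent problem on one of these networks. The constant 2 in (25) cannot be lowered.

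## 6 Conclusions

We have characterized the penalties for which classical ADMM converges on all problems (2) satisfying Assumption 3.1. The transferred curvature must obey Ohm's law, with a potential bounded as in (6). The rule that a penalty should exceed twice the weak convexity modulus is the restriction of this criterion to one edge. It is sufficient on a star, but not on a general network.

The rates were proved for strictly admissible potentials. For consensus problems we obtained a sufficient condition with an optimal constant, but not the exact threshold on each fixed graph. That threshold, and the corresponding criterion for relaxed ADMM, are left open.
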